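# Exponential Decay of Correlations Does Not Suffice for Re-Using the Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Dwork showed that a privacy budget can be re-used along a sequence of attributes, without overfitting, if distant attributes are independent except with small probability. We show that this guarantee does not extend to attributes that are merely weakly correlated, even if correlations decay exponentially at an arbitrarily large constant rate $\lambda$. For every fixed $\varepsilon$ and large sample size $n$, we construct a distribution on quasi-polynomially many large attributes. Its maximal correlation at distance $d$ is at most $n^{-\omega(1)}e^{-\lambda d}$, and is zero beyond distance $\mathrm{polylog}\,n$. Yet an analyst who sees one $\varepsilon$-differentially private Laplace histogram per attribute finds, with high probability, a query with sample value $1$ and population value at most $1/n$. Conversely, for one-pass mechanisms with a small pure privacy budget per block, re-use over $m$ blocks is safe once the correlation across each block is well below $1/m^2$.

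## 1 Introduction

Differential privacy protects adaptive data analysis against overfitting [6, 2, 11], but its cost grows with the number of queries. In general some such cost is unavoidable [9, 17]. Motivated by genomics, Du and Dwork [5] asked whether it can be avoided when each individual is a long sequence of attributes, queries are local, and distant attributes are weakly correlated. They proposed to spend the same privacy budget afresh on each window of attributes.

Their most general model expresses weak correlation in a particular way: attributes at distance $d$ are *exactly independent*, except with probability $(1-p)^d$. In their theorem, windows of width $4d+1$ add $2n(1-p)^{d+1}$ to the probability of failure. This term does not involve the number $m$ of attributes.

Does such a theorem hold if we assume only that correlations are small? We take a demanding form of this assumption. Let $\rho(d)$ be the largest correlation between *any* function of the attributes up to some position and *any* function of those at least $d$ positions later. The answer is negative, even for the Laplace mechanism.

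**Theorem 1.** (Informal) *For all constants $\varepsilon,\lambda>0$ and large $n$, there is a distribution on $2^{\mathrm{polylog}\,n}$ attributes with $\rho(d)\le n^{-\omega(1)}e^{-\lambda d}$ for all $d\ge1$, on which one $\varepsilon$-DP Laplace histogram per attribute lets an analyst overfit almost completely.*

The same holds if the budget is spent only once in every $w$ attributes, for any constant $w$. What does suffice is a bound on correlation that depends on $m$.

**Theorem 2.** (Informal) *Suppose the attributes form $m$ blocks, and the correlation between the two sides of each block is $o(1/m^2)$. Then a one-pass mechanism that is sample accurate and $\varepsilon$-DP on each block, with $\varepsilon\le1/4$, is distributionally accurate up to an additional $O(\varepsilon)$.*

To build intuition for Theorem 1, imagine that each individual's attributes hold many parallel *channels*. Most are noise, but a few are *clear* for a long stretch and spell out an error-correcting codeword. An analyst who knows a clear channel can decode it despite the Laplace noise. The decoded messages point to a clear channel in the next stretch. So an analyst who once finds a trail by luck can follow that individual indefinitely, and eventually follows the whole sample.

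The difficulty is to hide the trail from every correlation test. We make all clear channels in a stretch carry the same messages, under independent secret sharings, so that the future cannot trace the trail backwards. We also compute the pointers in such a way that a short gap in the data nearly destroys them.

It is classical that small maximal correlation does not imply closeness to independence in total variation: consider a long string and a faint noisy copy of it [14, Example 1.3.4]. Here, however, the correlations must also decay, and information must be relayed far beyond the distance at which the data are exactly independent. Positive results on privacy under correlation use other assumptions, such as a Dobrushin-type condition [8] or an exact 1-dependent structure [10]. Kontorovich, Sadigurschi and Stemmer [12] study generalization when different individuals are correlated. Our individuals are i.i.d.

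## 2 Preliminaries

An individual is a sequence of attributes $(B_1,\dots,B_m)\sim\mathcal P$, and the sample is $S\sim\mathcal P^n$. A *linear query* is a function $q$ from individuals to $[0,1]$, with sample mean $q(S)$ and population mean $q(\mathcal P)$. The analyst may know $\mathcal P$. Logarithms are binary. A procedure is $\varepsilon$-DP if replacing one individual changes the probability of any event by a factor of at most $e^\varepsilon$.

We use streaming access, as in the partial independence model of [5].

**Definition 3.** A mechanism *re-uses budget $\varepsilon$* if, at each time $t=1,\dots,m$, it answers linear queries about $B_t$, and the transcript of step $t$ is generated by an $\varepsilon$-DP procedure from the earlier transcript and the $t$-th attribute of the sample.

The *Laplace histogram mechanism* [7] accepts, at time $t$, the indicators of a family of disjoint sets of values of $B_t$. It returns their sample means plus independent Laplace noise of scale $2/(\varepsilon n)$. It re-uses budget $\varepsilon$.

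**Definition 4.** The *maximal correlation* $\rho(Y;Y')$ is the supremum of $\mathbb E[f(Y)f'(Y')]$ over centered $f,f'$ of variance at most $1$. We write $\rho(d)=\max_i\rho(B_{\le i};B_{\ge i+d})$.

Maximal correlation does not increase when the two sides are processed separately with independent coins. It also *tensorizes* [18]: for independent pairs $(Y_a,Y'_a)$,
$$\rho\big((Y_a)_a;(Y'_a)_a\big)=\max_a\rho(Y_a;Y'_a).$$

### 2.1 The Lower Bound

**Theorem 5.** *Let $C=23$. Fix $\varepsilon\in(0,1]$ and $\lambda>0$. For all sufficiently large $n$ and every integer $b\ge\log^Cn$, there is a finitely supported distribution $\mathcal P$ on $m\le2^{b\log^Cn}$ attributes such that:*

1. *$\rho(d)\le2^{-b}e^{-\lambda d}$ for all $d\ge1$, and $\rho(d)=0$ for $d\ge b\log^Cn$.*
2. *Some analyst asks the Laplace histogram mechanism at most $2n$ queries per attribute, and with probability at least $1-1/n$ its last query satisfies $q(S)=1$ and $q(\mathcal P)\le1/n$.*

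For $b=\lceil\log^Cn\rceil$, all answers are within $\mathrm{polylog}(n)/n$ of their sample values, except with negligible probability. The failure is therefore not caused by the union bound over attributes.

Sections 3–6 prove the theorem. Let $C_0$ be a sufficiently large integer of order $1/\varepsilon^2$, and define the constants
$$K=\lceil3\lambda C_0\rceil+1,\quad J=40K,\quad\Lambda=KJ,\quad D=12\Lambda+1,\quad\delta=\frac1{64D\Lambda}.$$
Throughout, $n$ is large in terms of these constants.

## 3 Clear Channels

We first construct a channel that has very small correlations but is clear with a probability that is not too small.

Fix a *scale* $b'\ge b$, and put $Q=2^{b'}$ and $\ell=C_0Jb'$. A *message* consists of $3J$ digits of $b'$ bits each. By the Gilbert–Varshamov bound, pairs of messages can be encoded in $\{0,1\}^\ell$ with minimum distance at least $\ell/4$.

A channel has $L$ *units* of $\ell$ positions each, with $L$ chosen below. Units $2,\dots,L-1$ are *inner*, and each inner unit $j$ has a message $u_j$. Draw independent uniform messages $\xi_j$. The *pad* is the binary string whose $j$-th unit encodes
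$$(\xi_{j+1},\ \xi_{j-1}\oplus u_{j-1}),$$
where an entry with a non-inner index is replaced by zero. The channel is the pad plus an independent *noise string* $y\in\mathbb Z_{n^3}^{L\ell}$. It is *clear* if $y=0$. A clear channel reveals all its messages.

Consider a prefix that ends in unit $j$ and a disjoint suffix that begins in unit $j'=j+g$. The two shares of $u_i$ lie in units $i-1$ and $i+1$. Hence, for fixed messages:

- **(S1)** The law of the pad's prefix depends only on messages before unit $j$. The law of its suffix depends only on messages after unit $j'$.
- **(S2)** If $g\ge3$, the pad's prefix and suffix are independent.

**Lemma 6.** *There are $L\le\log^{11}n$ and $\kappa\in[\log n,\delta L]$, independent of the scale, and at each scale a law for $y$ such that:*

1. *Each single unit of $y$ is uniform, and $\Pr[y=0]=Q^{-\kappa}$.*
2. *For all fixed messages, a prefix and suffix of the channel as above have maximal correlation at most $Q^{-\Lambda(g+1)-1}$.*

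The proof repeatedly applies the familiar product perturbation that leaves $r$ variables $(r-1)$-wise independent. It is guided by the logarithmic losses in large deviation bounds for mixing sequences [3, 13].

*Proof.* We define laws $\mu_k$ on strings of $L_k$ units, and write $p_k=\mu_k(0)=Q^{-\kappa_k}$. Let $L_0=1$ and let $\mu_0$ be uniform, so that $\kappa_0=3C_0J\log n$. Given $\mu_k$, put
$$r=r_k=3+\lceil8\Lambda L_k/\kappa_k\rceil,\qquad L_{k+1}=rL_k.$$
Let $\mu_{k+1}$ have density
$$1+(p_k^{-1/2}-1)\prod_{a=1}^{r}\frac{\mathbf 1[y_a=0]-p_k}{1-p_k}\tag{1}$$
with respect to $\mu_k^{\otimes r}$. This density lies in $[1-2\sqrt{p_k},\,p_k^{-1/2}]$ and has variance at most $2p_k^{r-1}$. Integrating out any one $y_a$ turns it into $1$, so single units remain uniform. Also $\kappa_{k+1}=(r-\frac12)\kappa_k$.

Stop when $\kappa_k/L_k\le\delta$, and call the final values $\kappa$ and $L$. While $\kappa_k/L_k\ge8\Lambda$, each step multiplies the length by $4$ and this ratio by $7/8$. After that, $r_k$ is bounded and a bounded number of steps remain. Since $\log4/\log(8/7)<11$, we get $L\le\log^{11}n$. This proves part 1.

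For part 2, let $\nu_k$ be the law of the channel when $y$ is a concatenation of independent $\mu_k$-strings. Let $\rho_k$, $\mathbb E_k$ and $\|\cdot\|_k$ denote its maximal correlation, expectation and $L^2$ norm.

Let $k_0$ be least with $g<3L_{k_0}$. We claim that $\rho_{k_0}=0$. If $k_0=0$, the channel is uniform. Otherwise (S2) applies, and at least $2L_{k_0-1}$ whole units separate the two sides. If some $\mu_{k_0}$-string meets both sides, one of its constituent strings therefore lies wholly in the gap. Integrating it out removes the factor (1) and leaves the two sides independent.

Next we bound $\nu_k$ by the product of its two marginals. Cut $y$ at the end of the prefix. At most one factor (1) from each level straddles the cut. The product of these factors lies in $[1/2,\,p_k^{-1/2}]$, because $\sum_{i<k}\kappa_i\le\kappa_k$. So the law $P$ of the two parts of $y$ satisfies
$$P(a,c)P(a',c')\le(4/p_k)\,P(a,c')P(a',c).$$
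Summing over $a',c'$ shows that $P$ is at most $4/p_k$ times the product of its marginals.

The two parts of the pad are independent given $\xi_{j-1},\xi_j,\xi_{j+1}$. This triple is uniform on at most $Q^{9J}\le1/p_k$ values, so the corresponding factor for the pad is at most $1/p_k$. Thus, for functions $f$ of the prefix and $f'$ of the suffix,
$$\|ff'\|_k\le(2/p_k)\|f\|_k\|f'\|_k.$$

Passing from level $k$ to level $k+1$ multiplies the law of $y$ by at most $L$ independent factors (1). Their product is at least $1/2$ and has variance at most $4Lp_k^{r_k-1}$. By Cauchy–Schwarz,
$$|\mathbb E_{k+1}[ff']-\mathbb E_k[ff']|\le\tau_k\|f\|_k\|f'\|_k,\qquad\tau_k=4\sqrt L\,p_k^{(r_k-3)/2}\le4\sqrt L\,Q^{-4\Lambda L_k}.$$
Center $f$ and $f'$ under $\nu_k$. Their covariance under $\nu_{k+1}$ is at most $(\rho_k+\tau_k+\tau_k^2)\|f\|_k\|f'\|_k$, and each variance is at least half its previous value. Hence $\rho_{k+1}\le2\rho_k+4\tau_k$.

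There are at most $\log L$ levels, and $4L_k\ge g+2$ for $k\ge k_0$. The final correlation is therefore at most $16L^{3/2}Q^{-\Lambda(g+2)}\le Q^{-\Lambda(g+1)-1}$. ∎

## 4 Hidden Pointers

We next need a function of a message stream that can be revealed to the future without making the future correlated with the past. Put
$$\Phi=2\lceil\kappa\rceil+2,\qquad T=8\Lambda(\Phi+1),\qquad M=DT.$$
Then $2M\le L/2+80D\Lambda\le L-2$.

Let $\mathbb F$ be a binary field with at least $2^b$ elements. We combine a random linear tree code, in the sense of Schulman [16] and Pudlák [15], with the inner product extractor [4].

**Lemma 7.** *There is a $T\times J(L-2)$ matrix $G$ over $\mathbb F$, with $G_{ij}=0$ for $j\le(i-1)D$, that has the following property. If $a\in\mathbb F^T$ has $|a|\ge1$ nonzero entries, the first at index $i_0$, then $aG$ has fewer than $|a|$ zeros at positions $j>(i_0-1)D$.*

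*Proof.* Choose the unconstrained entries uniformly. For a given support there are at most $|\mathbb F|^{|a|-1}$ vectors $a$ up to scaling. Any $|a|$ specified positions beyond $(i_0-1)D$ all vanish with probability $|\mathbb F|^{-|a|}$. The total probability of failure is at most $2^{T+JL}/|\mathbb F|<1$. ∎

Given *keys* $k_1,\dots,k_{J(L-2)}$ and *salts* $s_1,\dots,s_{2M}$ in $\mathbb F$, set
$$z_j=k_j+s_js_{j+M}\quad(j\le M),\qquad z_j=k_j\quad(j>M).$$
The *digest* is $Gz\in\mathbb F^T$. The *short digest* consists of its first $\Phi$ coordinates.

**Lemma 8.** *Let the keys and salts be independent and uniform.*

1. *The digest is uniform given everything except $k_1,\dots,k_M$.*
2. *The short digest is uniform given everything except any $\Phi$ specified keys beyond position $M$.*
3. *Let $I=\{i,\dots,i+h-1\}$ be a nonempty interval of positions with $i\le M$. Put*
$$Y=(k_j,s_j)_{j<i},\qquad Y'=\big(Gz,\ (s_j)_{j\ge i},\ (k_j)_{j\ge i+h}\big).$$
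*Then $\rho(Y;Y')\le|\mathbb F|^{-(D-1)h/2}$, and $\rho(Y;Y')=0$ if $h\ge T$.*

*Proof.* By Lemma 7, columns $1,D+1,\dots,(T-1)D+1$ of $G$ form an invertible triangular matrix. The same lemma shows that the first $\Phi$ rows and any $\Phi$ columns beyond $M$ form an invertible matrix. This gives parts 1 and 2.

For part 3, let
$$\Gamma=\{(aG)_{<i}:\ aG\text{ vanishes on }I\}.$$
We first show that every nonzero $\gamma\in\Gamma$ has at least $(D-1)h$ nonzero entries. Choose a corresponding $a$, and set its entries beyond index $\lceil(i+h-1)/D\rceil$ to zero. This does not change $aG$ up to the end of $I$. Let $i_0$ be the first nonzero index of $a$.

Since $\gamma\ne0$, the interval $I$ lies beyond $(i_0-1)D$. Lemma 7 then gives $h<|a|\le T$. In particular, $\Gamma=\{0\}$ when $h\ge T$. The interval from $(i_0-1)D+1$ to $i+h-1$ has more than $(|a|-1)D$ positions and at most $|a|-1$ zeros. So it has at least $(|a|-1)(D-1)\ge h(D-1)$ nonzero entries, all before $i$.

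The values $z_j$ for $j\in I$ are uniform and independent of the salts and the other keys. Hence $Y'$ can be generated, using independent coins, from
$$Y''=\big((s_{j+M})_{j<i},\ (\langle\gamma,z_{<i}\rangle)_{\gamma\in\Gamma}\big).$$
Fix a nontrivial additive character $\psi$ of $\mathbb F$. Expand a centered function $f(Y)$ in the characters $\psi(\langle\gamma,k_{<i}\rangle+\langle\gamma',s_{<i}\rangle)$.

For fixed $(s_{j+M})_{j<i}$, conditioning on $Y''$ preserves this character if $\gamma\in\Gamma$ and $\gamma'_j=\gamma_js_{j+M}$ for all $j<i$. Otherwise it annihilates the character. Each nontrivial character is thus preserved with probability at most $|\mathbb F|^{-(D-1)h}$, and is never preserved if $\Gamma=\{0\}$. Parseval's identity gives the claimed bound on $\|\mathbb E[f\mid Y'']\|_2/\|f\|_2$. ∎

## 5 Exponential Decay

We now assemble a sequence of attributes called a *strand*. Let $\sigma$ be least with $2^\sigma\ge8J\Phi$. A strand consists of consecutive *stages* $t=0,1,2,\dots$, each of $L$ units. Stage $t$ has scale
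$$b_t=2^{\min(\lfloor t/J\rfloor,\sigma)}\,b,\qquad Q_t=2^{b_t},\qquad\ell_t=C_0Jb_t.$$
The scale grows so that losing a trail eventually becomes much rarer than finding one.

**The stream.** Each inner unit receives an independent uniform message. These messages form the hidden *stream* $u$. A message in stage $t$ has $J$ salt digits. For each $a=1,\dots,J$, it also has a *column key* and a *row key* reserved for stage $t+a$.

**The pointers.** For $t\ge J$, the *source* of stage $t$ is the sequence of inner units in stages $t-J,\dots,t-1$. We work in the field of size $Q_{t-J}$, truncating longer keys. The *pointer* of stage $t$ consists of a column and a row, both computed from the source.

- The column is the short digest of the column keys reserved for $t$, using the first salt digit of each of the first $2M$ source units.
- The row has two parts. One is the digest of the row keys reserved for $t$, using the second salt digit of the same units. The other is the list of all salts in stages $t-J+1,\dots,t-1$.

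**The data.** A stage $t<J$ has one channel. A stage $t\ge J$ has a channel for each possible row and each of the $N_t=Q_{t-J}^\Phi$ possible columns. The attribute at a position lists the symbols of all channels at that position.

Given $u$, the stages are independent. Under the *unplanted* law of a stage, its channels are independent channels from Lemma 6, all carrying the messages of that stage. Stages $t<J$ have this law.

Stages $t\ge J$ are *planted*: we multiply the unplanted law by the density
$$\Delta_t=Q_{t-J}^{-1}+(1-Q_{t-J}^{-1})\,N_t\,\pi_t.$$
Here $\pi_t$ is the probability of obtaining the pointed channel when choosing uniformly among the clear channels of the pointed row, or among all its channels if none is clear. Note that $\Delta_t$ does not involve the pads. It has mean $1$ by symmetry, and satisfies:

- **(P1)** $Q_{t-J}^{-1}\le\Delta_t\le N_t$, and averaging $\Delta_t$ over the pointed column gives $1$.
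- **(P2)** The pointed channel is clear except with probability $2Q_t^{-1/2}$. Indeed, $Q_{t-J}\ge Q_t^{1/2}$ and $N_t\ge Q_t^{\kappa+1}$, so the row has no clear channel with probability at most $e^{-Q_t}$.
- **(P3)** Given $u$, the law of any other single channel is at most $N_t/(N_t-1)$ times its unplanted law. Indeed, under the unplanted law, symmetry bounds the mean of $\pi_t$ given that channel by $1/(N_t-1)$.

By Lemma 8(1), (P1) and Lemma 6(1), each fixed symbol of a strand is marginally uniform on $\mathbb Z_{n^3}$.

**Lemma 9.** *Take any finite initial part of a strand. Let the past end in unit $j$, which lies in stage $t$, and let the future begin after it, in unit $j'=j+g$. Their maximal correlation is at most $Q_t^{-\Lambda(g+1)}$, and is zero if $g\ge2L$.*

*Proof.* Write $Q=Q_t$ and $\zeta=Q^{-\Lambda(g+1)-1}$. Call units $j,\dots,j'$ *hidden*.

Consider the planted stages that meet the future. Such a stage is *old* if its first $M$ source units precede $j$, and *young* if $j$ is one of them. For every other such stage, the whole source comes after $j$. Old stages lie in $\{t,\dots,t+J\}$, and only stage $t+J$ can be young.

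*Step 1: a long gap erases most old pointers.* Suppose $g>\Phi$, so that $g\ge3$. At least $\Phi$ hidden inner units lie in stages $t$ and $t+1$. They belong to the source of each old stage $t'\ge t+2$, beyond position $M$.

By (S1) and (S2), the column keys reserved for $t'$ in these units affect the joint law of the past and future only through the pointed column of $t'$. By Lemma 8(2) and (P1), that law is unchanged if we make all these stages unplanted. We do so.

Let $\mathcal O$ be the set of old stages that remain planted. Then $|\mathcal O|\le J+1$. If $g>\Phi$ then $\mathcal O\subseteq\{t,t+1\}$, and if $g\ge2L$ then $\mathcal O$ is empty.

*Step 2: condition on the pointed rows.* Let $f$ and $f'$ be centered functions of the past and future, of variance at most $1$. Let $V$ consist of $u$ and the pointed rows of the stages in $\mathcal O$, including their noise strings. Put $F=\mathbb E[f'\mid V]$.

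Only stage $t$ can meet both sides. If it does, then given $V$ each of its channels is either fixed or is an independent unplanted channel. Lemma 6 and tensorization give
$$|\mathbb E[f(f'-F)]|\le\zeta.\tag{2}$$
The left side is zero if $g\ge2L$.

*Step 3: the future cannot locate the pointed rows.* Let $U$ consist of the messages after unit $j'$, together with the pointers of those planted stages that meet the future and are not old.

Let $\omega$ be the largest conditional probability, given $U$, that a specified row of a stage in $\mathcal O$ is pointed. The variable $U$ does not involve the first $M$ row keys of an old stage. The field used by that stage has size at least $Q^{1/2}$. Lemma 8(1) therefore gives
$$\omega\le Q^{-T/2}.\tag{3}$$
If $g>\Phi$, the row index also contains all salts of stages $t-J+2,\dots,t-1$. These are independent of $U$, so in this case
$$\omega\le Q^{-(J-2)(L-2)J/2}\le Q^{-J^2L/8}=Q^{-5\Lambda L}.\tag{4}$$

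Let $\mathbb E^\circ$ refer to the law in which the stages in $\mathcal O$ are also unplanted. The density $\prod_{t'\in\mathcal O}\Delta_{t'}$ is a function of $V$, so $F=\mathbb E^\circ[f'\mid V]$. Under this law, (S1) shows that the distribution of the future given $u$ depends only on $U$.

Given $U$, average $f'$ over the stages outside $\mathcal O$. The result is a function of the future parts of the rows in $\mathcal O$, which are independent. Write its orthogonal Hoeffding decomposition as $\sum_Af'_A$, where $A$ ranges over sets of rows. Then $F$ is the sum of those $f'_A$ for which every row in $A$ is pointed. Let $F_0=f'_\varnothing$, which is a function of $U$. Orthogonality gives
$$\mathbb E^\circ(F-F_0)^2\le\omega\sum_{A\ne\varnothing}\mathbb E^\circ(f'_A)^2\le\omega\,\mathbb E^\circ(f')^2.$$
Changing measure on both sides by (P1),
$$\mathbb E(F-F_0)^2\le Q^{(\Phi+1)|\mathcal O|}\,\omega.$$
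For $g\le\Phi$, (3) bounds this by $Q^{-3\Lambda(\Phi+1)}\le\zeta^2$. For $\Phi<g<2L$, (4) bounds it by $Q^{2\Phi+2-5\Lambda L}\le\zeta^2$. For $g\ge2L$ we have $F=F_0$. In every case,
$$\|F-F_0\|_2\le\zeta.\tag{5}$$

*Step 4: the young pointer.* By (S1), $\mathbb E[f\mid u]$ is a function of the messages $u_{<j}$. If there is no young stage, these are independent of $U$.

Otherwise, let $h$ be the number of hidden units in the young stage's source. Split the bits of $u$ into three independent groups: the inputs of the young stage's two digests, and all other bits. In the third group, $U$ involves only bits from unit $j$ onward. Lemma 8(3) applies to each of the first two groups. By tensorization,
$$\rho(u_{<j};U)\le Q^{-(D-1)h/2}.$$
If $g<2L$, then $h\ge(g+1)/3$, and this bound is at most $\zeta$. If $g\ge2L$, then $h\ge T$, and the correlation is zero.

Since $\|F_0\|_2\le2$, we get $|\mathbb E[fF_0]|\le2\zeta$. Together with (2) and (5), this gives $|\mathbb E[ff']|\le4\zeta\le Q^{-\Lambda(g+1)}$. All three contributions vanish when $g\ge2L$. ∎

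Call a stage *full* if it has the largest scale. Write $Q_*=Q_0^{2^\sigma}$, and let $\Theta$ be the length of a full stage. The earlier stages of a strand have total length less than $J\Theta$.

**The distribution $\mathcal P$.** Take $R=n^2Q_0^{J\Phi}$ consecutive *slots* of $(2J+1)\Theta$ positions each, followed by one last position. Thus $m=R(2J+1)\Theta+1$.

Take $R$ independent strands. Place strand $r$ so that its first $J+1$ full stages fill the end of slot $r$. Its earlier stages then also lie in that slot. Continue each strand through position $m$. The attribute $B_i$ lists the contents of all strands at position $i$.

The full stages of different strands are aligned. Since the scales are dyadic, each shorter unit lies within an interval occupied by one full unit of the earlier strands.

*Proof of Theorem 5, part 1.* By tensorization it suffices to consider one strand. If $g<2L$, all units from $j$ to $j'$ have length at most $2\ell_t$. So the distance satisfies $d\le2(g+1)C_0Jb_t$, and the choice of $K$ gives
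$$Q_t^{-\Lambda(g+1)}\le2^{-b}\,2^{-3\lambda d/2}\le2^{-b}e^{-\lambda d}.$$
If $d>2\Theta$, then $g\ge2L$ and the correlation is zero. Finally, $\Theta=O(L\Phi b)=O(b\log^{22}n)$ and $\log m=O(\Phi b)$. ∎

## 6 Using the Histograms to Overfit

The analyst runs *trackers*, each attached to one strand. In a stage $t<J$, a tracker watches the only channel. In a later stage, it computes a pointer from the messages it has decoded and watches that channel.

At each position, the analyst asks one query for each active tracker and each $c\in\{0,1\}$:

> Is the symbol in this tracker's channel equal to $c$, while the symbols in the channels of all older active trackers lie outside $\{0,1\}$?

These queries have disjoint supports. At the end of a unit of length $\ell$, the *score* of a codeword is $n$ times the sum of the $\ell$ answers that correspond to its bits. If exactly one codeword scores at least $7\ell/8$, the tracker decodes it. Otherwise the tracker is discarded.

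If fewer than $n$ trackers have been *accepted* when slot $r$ begins, the analyst starts a tracker on strand $r$. It is accepted if it survives the slot. At most $n$ trackers are ever active. At position $m$, the analyst asks only whether some active tracker's channel has a symbol in $\{0,1\}$.

*Proof of Theorem 5, part 2.* Fixed symbols are uniform, so the last query always has $q(\mathcal P)\le2n/n^3\le1/n$. We must show that $q(S)=1$.

An individual *matches* a tracker during a planted stage if the tracker watches that individual's pointed channel. A *stray* is a triple of an individual, a tracker and a position such that the individual does not match the tracker, yet has a symbol from $\{0,1\}$ in the watched channel.

Let $\mathcal E$ be the event that the following hold for all full stages of all strands.

- **(a)** Every individual's pointed channel is clear, and different individuals have different pointers.
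- **(b)** In each unit, the trackers that are in full stages have at most $\ell/20$ strays in total.
- **(c)** The Laplace noise changes each score by less than $\ell/20$.
- **(d)** Compute a pointer for a strand's $(J+1)$-st full stage, taking the messages of its $a$-th full stage from individual $i_a$, for $a=1,\dots,J$. For all choices of individuals, this is the pointer of individual $i$ only if $i_1=\dots=i_J=i$.

*The event $\mathcal E$ is likely.* Each instance of (a) fails with probability $O(Q_*^{-1/2})$, by (P2) and Lemma 8(1).

Each instance of (d) fails with probability at most $1/Q_*$. If $i_1\ne i$, this follows from Lemma 8(1). If some other $i_a\ne i$, independent salts would have to coincide.

For (b), condition on all streams and on the history before the stage. This fixes the watched channels, and the stage's data are independent across individuals and strands. There are at most $n^2$ non-matching pairs. By (P3), the joint law of their symbols in one unit is at most twice the uniform law. At scale $b_t$, the probability of at least $\ell_t/40$ strays is therefore at most
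$$2\Pr\big[\mathrm{Bin}(n^2\ell_t,\,2/n^3)\ge\ell_t/40\big]\le2(80e/n)^{\ell_t/40}\le2/Q_t.\tag{6}$$

For (c), the noise in a score is a sum of $\ell_t$ independent Laplace variables of scale $2/\varepsilon$. Its magnitude reaches $\ell_t/20$ with probability $2e^{-\Omega(\varepsilon^2\ell_t)}$. By the choice of $C_0$, a union bound over the $Q_t^{6J}$ codewords gives at most $1/Q_t$.

Altogether there are $O(Rmn^{J+1})\le Q_0^{2J\Phi+1}$ instances, while $Q_*^{1/2}\ge Q_0^{4J\Phi}$. Hence $\Pr[\mathcal E]\ge1-1/Q_0$.

*On $\mathcal E$, accepted trackers follow distinct individuals.* We argue by induction from the oldest tracker. Consider a tracker in a full stage. By (a), at most one individual matches it.

Suppose that such an individual exists and matches no older tracker. By (a)–(c), that individual's codeword scores at least $0.9\ell$. Every other codeword scores at most $0.75\ell+0.05\ell+0.05\ell=0.85\ell$. The tracker therefore decodes that individual's messages. In all other cases only strays and noise contribute to its scores, and it is discarded.

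An accepted tracker has survived $J+1$ full stages. By (d), it decoded the same individual in all of them. That individual is not followed by an older tracker. The tracker now computes that individual's next pointer correctly, and continues to do so through position $m$.

*There are $n$ accepted trackers.* Condition on the streams of strands before $r$, and on all channel variables and answers before slot $r$. Choose an individual $x$ who matches no accepted tracker at the start of the slot, or an arbitrary individual if there is none. In the first $J$ stages of strand $r$, declare that $x$ alone matches the new tracker.

Call the slot *lucky* if the channels of $x$ in these $J$ stages are clear, and if (a)–(c) hold in the non-full stages of strand $r$. Here (a) applies to the planted stages, and (b) counts the strays of all trackers during each short unit.

The first requirement has probability $Q_0^{-J\kappa}\ge Q_0^{-J\Phi}$. Given it, the estimates above show that the remaining requirements fail with probability $O(n^2\sigma JL/\sqrt{Q_0})\le1/2$. For (b), we apply (6) separately to the new tracker and to the older ones, using the fact that a short unit lies within one full unit.

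So the slot is lucky with conditional probability at least $Q_0^{-J\Phi}/2$. By convention, every slot after the $n$-th acceptance is lucky. The number of lucky slots then dominates a binomial variable of mean $n^2/2$, and is at least $n$ except with probability $e^{-n}$.

On $\mathcal E$, a tracker started in a lucky slot decodes $x$ throughout, by the same comparison of scores, and is accepted. Hence, except with probability $1/Q_0+e^{-n}\le1/n$, all $n$ individuals are followed at position $m$. Their watched channels are clear, so $q(S)=1$. ∎

## 7 Wider Windows

One might hope to escape Theorem 5 by spending the budget less often.

**Corollary 10.** *Fix $\varepsilon\in(0,1]$, let $n$ be large, and let $b\ge\log^Cn$ be an integer. Let $r$ be a nonincreasing function and $w$ a positive integer. Suppose that either*

1. *$r(d)=e^{-\lambda d}$, with $\lambda$ and $w$ constant, or*
2. *$r(wb\log^Cn)\ge2^{-b}$ and $r\ge0$.*

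*Then the conclusion of Theorem 5(2) holds for a distribution with $\rho(d)\le r(d)$ on at most $w2^{b\log^Cn}$ attributes, with an analyst who requests at most one histogram in any $w$ consecutive attributes.*

*Proof.* Insert $w-1$ constant attributes after each attribute in Theorem 5. The new correlation at distance $d$ is at most the old one at distance $\lceil d/w\rceil$. In case 1, apply the theorem with rate $\lambda w$. In case 2, apply it with rate $1$. The new correlations are then at most $2^{-b}$ and vanish from distance $wb\log^Cn$ onward. ∎

For example, under polynomial decay $r(d)=d^{-a}$, no window of width $\mathrm{poly}(n)$ is safe for all quasi-polynomial $m$. Under $r(d)=\exp(-d^\gamma)$ with $0<\gamma<1$, the width must be at least $(\log m)^{1/\gamma-1}/\mathrm{polylog}\,n$.

We now prove the positive result. Each $B_t$ below may be a block of $w$ original attributes, with queries confined to single blocks. The hypothesis then holds with $\eta=r(w)$.

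**Theorem 11.** *Suppose $\rho(2)\le\eta$. Let a mechanism re-use budget $\varepsilon\le1/4$. Suppose that, at each step, its answers are within $\alpha$ of their sample values except with probability $\beta$. Then, for every analyst and $c\in(0,1]$, all answers are within $\alpha+e^{4\varepsilon}-1+c$ of their population values, except with probability*
$$\frac{4m\beta+m^2\eta}{c}.$$

*Proof.* Fix the analyst's coins, and average over them at the end. Let $\mathcal F$ be the event that some answer violates the bound, and let $q^*$ be the first offending query. If its answer is too low, replace the query and answer by their complements.

Fix $t$, an individual $X=(X_1,\dots,X_m)$ of the sample, and the data of all other individuals. Let $Z$ be the transcript through time $t$. Define $\varphi(Z,x)=q^*(x)$ if the first violation occurs at time $t$, and $\varphi(Z,x)=0$ otherwise.

Let $\widetilde Z$ be the transcript obtained when $X_{t-1}$ and $X_t$ are replaced by constants. Given $X$, the laws of $Z$ and $\widetilde Z$ are within a factor $e^{2\varepsilon}$ of each other.

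Given the history, step $j$ has a law $K_j(x)$ that depends on $x=X_j$. As in the privacy blanket decomposition of [1], fix a value $x_0$ and write
$$K_j(x)=e^{-\varepsilon}K_j(x_0)+(1-e^{-\varepsilon})K'_j(x).$$
By privacy, $K'_j(x)$ is a probability law, with density at most $1+e^\varepsilon$ with respect to $K_j(x_0)$. We may thus generate $\widetilde Z$ by marking each step $j\le t-2$ independently with probability $1-e^{-\varepsilon}$, and consulting $X_j$ only at marked steps.

Fix the marks. From left to right, replace the data on each maximal run of marked steps by an independent copy. When we reach a run of length $s$, the earlier transcript is independent of the remaining original data, so we may condition on it.

The likelihood of any output of this run, relative to the kernels $K_j(x_0)$, is a function of the run's data with values in $[0,(1+e^\varepsilon)^s]$. Given that output, the expected value of $\varphi(\widetilde Z,X_t)$ is a $[0,1]$-valued function of data at least two positions later. These two functions have covariance at most $\eta(1+e^\varepsilon)^s/4$ in absolute value. This bounds the effect of the replacement.

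Averaging over the marks, the total change is at most
$$\frac{m\eta}4\sum_{s\ge1}(e^\varepsilon-e^{-\varepsilon})^s\le0.27\,m\eta.$$
After all replacements, $X_t$ is independent of the transcript. Exchange it for a fresh copy $X'_t$, and undo the replacements at the same cost. Since $0.54\,e^{2\varepsilon}\le1$,
$$\mathbb E\varphi(Z,X_t)\le e^{4\varepsilon}\,\mathbb E\varphi(Z,X'_t)+m\eta.$$
Summing over $t$ and averaging over individuals gives
$$\mathbb E\big[\mathbf 1_{\mathcal F}\,(q^*(S)-q^*(\mathcal P))\big]\le(e^{4\varepsilon}-1)\Pr[\mathcal F]+m^2\eta.$$
On $\mathcal F$, the difference $q^*(S)-q^*(\mathcal P)$ exceeds $e^{4\varepsilon}-1+c$ unless sample accuracy fails. It is always at least $-1$. So the left side is at least $(e^{4\varepsilon}-1+c)\Pr[\mathcal F]-4m\beta$, and the theorem follows. ∎

Under $r(d)=\exp(-d^\gamma)$, blocks of width $O((\log m)^{1/\gamma})$ therefore suffice. This is within a factor $\log m\cdot\mathrm{polylog}\,n$ of Corollary 10.

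The length of our example is also close to optimal on a logarithmic scale. For $\varepsilon\le1/10$ and $b=\mathrm{polylog}\,n$, Theorem 11 shows that any example with the properties in Theorem 5 needs $\log m\ge b/2-O(1)$. Ours has $\log m\le b\log^Cn$.

## 8 Discussion

Our example lies outside the decaying correlation model of Du and Dwork, so it does not contradict their theorem. It shows that the model cannot be relaxed to a bound on correlations: their statement becomes false if $(1-p)^{d+1}$ is replaced by $\rho(d+1)$. Negligible correlation, exponential decay and exact independence at polylogarithmic distance are insufficient even in combination.

The lower bound has two restrictions. It concerns the re-use of a privacy budget, and does not rule out other mechanisms for these data. It also uses very large attributes and a distribution that depends on $n$, although each query reads at most $n$ symbols.

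We do not know whether the same phenomenon occurs for attributes of bounded size. Nor do we know the exact window width needed under exponential decay. In the setting of Theorem 11, no constant width suffices and width $O(\log m)$ does.
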